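# AN EXPONENTIAL COMPUTATIONAL GAP FOR SPARSE RECOVERY WITH TIGHT FRAMES

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** A signal in $\mathbb R^n$ built from $k$ of the $p$ vectors of a tight frame $D$ is stably determined by $O(k\log p)$ random measurements. The guarantees for the analysis LASSO and its relaxation do not cover all such signals, because they contain the tail of $D^*x$. We show that no efficient method can remove this restriction, assuming that sparse noisy linear equations over a large prime field are subexponentially hard. We construct equal-norm tight frames with $k\log p=(\log n)^{O(1)}$ and $k$-sparse signals that are computationally indistinguishable from white noise. Every efficient method using $m$ measurements, even adaptive and nearly noiseless ones, then has relative squared error at least $1-m/n-o(1)$. This is the error obtained by reading $m$ coordinates and ignoring the frame. Efficient recovery therefore needs $2^{(k\log p)^{\Omega(1)}}$ measurements. The same bound holds for sparse linear regression with a known Gaussian design and unrestricted output, where earlier lower bounds for general algorithms were about $k^2$.

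## 1. Introduction.

Compressed sensing with a redundant dictionary starts from the model
$$b=Ax+w,\qquad x=Df,\qquad \|f\|_0\le k. \tag{1}$$
Here $A\in\mathbb R^{m\times n}$ and $D\in\mathbb R^{n\times p}$ are known and $w$ is noise. The task is to estimate $x$. The coefficients $f$ need not be found.

**Definition 1.1** (tight frame). $D$ is a tight frame if $DD^*=I$. It is an equal-norm tight frame if, in addition, every column has norm $\sqrt{n/p}$.

**Definition 1.2** ($D$-RIP [8]). The constant $\delta_k$ of $A$ is the least $\delta$ such that $\big|\|Ax\|_2^2-\|x\|_2^2\big|\le\delta\|x\|_2^2$ whenever $x=Df$ and $\|f\|_0\le k$.

For every $D$, a normalized Gaussian or random sign matrix with $O(k\log p)$ rows has $\delta_{2k}\le1/2$ with high probability [8]. Minimizing $\|b-ADf\|_2$ over all $k$-sparse $f$ then recovers $x$ with error at most $3\|w\|_2$. This takes time about $p^k$.

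Tractable alternatives include the analysis LASSO (ALASSO) [24] and the relaxed ALASSO (RALASSO) of Tan, Eldar, Beck and Nehorai [27],
$$\min_{x,z}\ \tfrac12\|Ax-b\|_2^2+\lambda\|z\|_1+\tfrac\rho2\|z-D^*x\|_2^2 .$$
For a tight frame and $\|D^*A^*w\|_\infty\le\lambda/2$, Xu and Li [28] proved that the solution of RALASSO obeys
$$\|\hat x-x\|_2\le c_1\lambda\sqrt k+c_2\frac{\|D^*x-(D^*x)_k\|_1}{\sqrt k}+c_3\frac{\lambda p}{\sqrt k\,\rho} \tag{2}$$
when $\delta_{2k}<0.3162$. Under a null space property they also removed the coherence factor $\|D^*D\|_{1,1}$ from $c_1$.

Coherence remains in the middle term of (2). For a signal as in (1), this term is at most $c_2\|D^*D\|_{1,1}\|f\|_1/\sqrt k$, but in general it does not vanish. Other methods for (1) require a localized frame [22] or an oracle for near-optimal sparse projections [11]. This leads to the question studied here: *can any efficient method recover the signals (1) from few measurements for every tight frame?*

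For Gaussian $A$, this is sparse linear regression with covariance $D^*D$ and an estimator that need not be sparse. Chandrasekaran, Meka and Stavropoulos [9] give an efficient algorithm when the support of $f$ is random and independent of $D$. For worst-case supports they describe an exponential gap between efficient and inefficient methods as widely believed, and note that there is no accepted candidate hard instance. The published lower bounds known to us are of three kinds.

- Some require the estimator to output a sparse vector [16, 23, 25, 29].
- Some concern particular algorithms, such as the preconditioned LASSO [19].
- Those for general algorithms with unrestricted output are conditional and reach about $k^2$ samples [7, 20].

We prove an exponential gap for general algorithms under a cryptographic hypothesis (Definition 3.1). It follows from a stronger fact: *every signal can be made polylogarithmically sparse in a random tight frame that reveals essentially nothing about it to an efficient observer.*

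The construction proceeds in rounds. One round rewrites a sum of $K$ coordinate vectors as a sum of $K^{1-\Omega(1)}$ columns of a new random matrix. Each coordinate vector is split into real shares, and noisy linear equations allow one short key to unlock many shares at once. The new matrix has a column for every possible value of every key, and it hides which columns are used. A round divides the logarithm of the sparsity by a constant and multiplies the logarithm of the number of columns by a constant. After $O(\log\log n)$ rounds, both $k$ and $\log p$ are polylogarithmic in $n$.

Several ingredients come from coding theory and cryptography. Our sharing is a real-valued distributed point function [15], derived from matching vector codes [13, 14]. We remove small errors by local rounding as in [12], and correct sparse errors separately as in [18]. Sparse noisy equations were used for secret sharing in [10], and short pointers into a public random-looking table replace long shares in [1]. The contribution here is the sparsity-reducing round (Lemma 4.2), in a form that can be iterated down to polylogarithmic sparsity.

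## 2. Notations and organization.

Logarithms are in base 2, and $[L]=\{1,\dots,L\}$. The coordinate vectors are $e_1,e_2,\dots$. For a list $h\in[L]^K$, put $e(h)=\sum_{j=1}^Ke_{h_j}\in\mathbb R^L$. We write $(y)_k$ for a best $k$-term approximation of $y$, and $\|E\|_{1,1}$ for the largest $\ell_1$ norm of a column of $E$. For a prime $Q$ and $a\in\mathbb F_Q$, let $\bar a\in\{0,\dots,Q-1\}$ represent $a$, and put $|a|=\min(\bar a,Q-\bar a)$.

Signals lie in the grid
$$\mathcal X_n=\{x\in2^{-n}\mathbb Z^n:\ \|x\|_\infty<n\}.$$
If $\|y\|_\infty<n$, then $\operatorname{grid}(y)\in\mathcal X_n$ is obtained by rounding each coordinate of $y$ toward zero. Otherwise $\operatorname{grid}(y)=0$.

An *algorithm of size $T$* is a randomized Boolean circuit with at most $T$ gates and wires. It reads and writes binary numbers with at most $T$ digits on each side of the point. Real inputs are rounded down and clipped to this format. An equal-norm tight frame is presented exactly, by a matrix of dyadic rationals whose columns are positive multiples of its columns. Every polynomial-time method is an algorithm of polynomial size.

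Two random strings $X,Y$ are *$(T,\delta)$-indistinguishable* if
$$|\mathbb P(\mathcal C(X)=1)-\mathbb P(\mathcal C(Y)=1)|\le\delta$$
for every circuit $\mathcal C$ of size $T$. The same bound holds for circuits with auxiliary random inputs independent of $X$ and $Y$, since these inputs can be fixed by averaging.

Section 3 states the hypothesis and the results. Section 4 lists the supporting lemmas, derives the theorems, and then proves the lemmas.

## 3. Main results.

Some assumption is needed, since the exhaustive search above could be done efficiently if $\mathrm P=\mathrm{NP}$.

**Definition 3.1** (Hypothesis H). Hypothesis H states that there exist an integer $u\ge2$, a number $\varepsilon\in(0,1)$, and distributions $\chi_Q$ on $\mathbb F_Q$ such that the following holds for all large primes $Q$. First,
$$\chi_Q\{a:|a|>Q^{1-\varepsilon}\}\le Q^{-\varepsilon}. \tag{3}$$
Second, let $M=\lfloor Q^{2u+\varepsilon}\rfloor$. Let $G\in\mathbb F_Q^{M\times Q}$ have independent rows, each uniform among the vectors with exactly $3u$ nonzero entries. Independently, let $s\in\mathbb F_Q^Q$ and $v\in\mathbb F_Q^M$ be uniform and let $\eta\sim\chi_Q^{M}$. Then
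$$(G,Gs+\eta)\ \text{ and }\ (G,v)\ \text{ are }\ (2^{Q^\varepsilon},Q^{-\varepsilon})\text{-indistinguishable.}$$

Condition (3) allows noise that is usually zero, as in sparse learning parity with noise (LPN) [3, 5, 10]. It also allows noise that is small, as in sparse learning with errors [6, 17]. Hardness of either problem for one pair $(u,\varepsilon)$ is enough. We discuss the evidence after the theorems.

**Theorem 3.2.** *Assume H. There are constants $c\in(0,1/4)$ and $C_1,C_2$ with the following property. Let $n$ be large and $(\log n)^{C_2}\le k\le n$. There is an integer $p$ with*
$$\log p\le C_1\log n\left(\frac{\log n}{\log k}\right)^{C_1},\qquad(\log p)^2\le k^c, \tag{4}$$
*and there are random equal-norm tight frames $D^\circ$ and $D^x$ ($x\in\mathcal X_n$) in $\mathbb R^{n\times p}$, such that for every $x\in\mathcal X_n$:*

*(i) with probability at least $1-k^{-c}$, we have $x=D^xf$ for some $f$ with $\|f\|_0\le k$ and $\|f\|_1\le p^3$;*

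*(ii) $D^x$ and $D^\circ$ are $(2^{k^{2c}},k^{-c})$-indistinguishable.*

**Remark 1.** Let $x,x'$ be independent copies of $\operatorname{grid}(g)$, where $g\sim\mathcal N(0,I_n)$. Applying (ii) twice shows that $(D^x,x)$ and $(D^x,x')$ are $(2^{k^{2c}},2k^{-c})$-indistinguishable. So an efficient observer who sees the whole frame and the whole sparse signal cannot tell the signal from fresh white noise.

The next three theorems assume H and use $n,k,p,c$ from Theorem 3.2. In each, $g\sim\mathcal N(0,I_n)$, the signal $x$ is drawn first, and $D$ is then drawn from the law of $D^x$. By (4), the size bound $2^{k^c}$ is at least $p^{\log p}$. It therefore covers all running times polynomial in the size of the frame.

**Theorem 3.3** (compressed sensing). *Let $x=\operatorname{grid}(g)$, $m\le n$ and $\sigma\ge2^{-n/2}$. An algorithm of size $2^{k^c}$ receives $D$ and adaptively chooses $a_1,\dots,a_m$ with $\|a_i\|_2\le1$. After choosing $a_i$, it receives $\langle a_i,x\rangle+w_i$, with independent $w_i\sim\mathcal N(0,\sigma^2)$. Then its output $\hat x\in\mathbb R^n$ satisfies*
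$$\|\hat x-x\|_2^2>n-m-n^{2/3}$$
*with probability at least $1-2k^{-c}$.*

Since $\|x\|_2^2=(1+o(1))n$ with high probability, the relative squared error is at least $1-m/n-o(1)$. For $\sigma=o(1)$, reading $m$ coordinates attains this value.

**Remark 2.** Take $k=\lceil(\log n)^{C_2}\rceil$. Exhaustive search needs $O(k\log p)=(\log n)^{O(1)}$ measurements. An efficient method with relative squared error $1/4$ needs more than
$$n/2=2^{(k\log p)^{\Omega(1)}}$$
measurements. Only the constant in the exponent can be improved, since $n\le p\le2^{k\log p}$ measurements always suffice. For $k=\lceil n^\alpha\rceil$ with any fixed $\alpha\in(0,1)$, the frames have polynomial size. For polylogarithmic $k$ they have quasi-polynomial size, and we do not prove a bound of the form $p^{\Omega(1)}$ in that case.

**Remark 3.** Take $k$ polylogarithmic as above. After rescaling, Theorem 3.3 applies to a random sign matrix with $\lfloor n/2\rfloor$ rows, which has $\delta_{2k}=o(1)$ with high probability. Hence no positive $D$-RIP threshold allows a polynomial-time decoder to guarantee even $\|\hat x-x\|_2\le2^{n/4}\|w\|_2$ in model (1). In particular, the middle term of (2) cannot be removed for these signals by changing the algorithm or by strengthening the $D$-RIP condition.

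**Theorem 3.4** (Gaussian design). *Let $x,m,\sigma,w_i$ be as in Theorem 3.3, and let $a_1,\dots,a_m\sim\mathcal N(0,I_n)$ be independent of each other and of $(x,D,w)$. An algorithm of size $2^{k^c}$ receives $D$ and the pairs $(D^*a_i,\langle a_i,x\rangle+w_i)$. Then its output $\hat f\in\mathbb R^p$, sparse or not, satisfies*
$$\|D\hat f-x\|_2^2>n-m-n^{2/3}$$
*with probability at least $1-2k^{-c}$.*

When $x=Df$, these pairs are regression samples $(z_i,\langle z_i,f\rangle+w_i)$ with $z_i\sim\mathcal N(0,D^*D)$, and $\|D\hat f-x\|_2^2$ is the excess prediction risk. So the exponential gap holds for sparse regression even when the covariance is known.

**Theorem 3.5** (denoising). *Let $x=\operatorname{grid}(\sqrt n\,g)$, and let $w\sim\mathcal N(0,I_n)$ be independent of $(x,D)$. An algorithm of size $2^{k^c}$ receives $D$ and $x+w$. Then its output satisfies $\|\hat x-x\|_2^2>n-n^{2/3}$ with probability at least $1-2k^{-c}$.*

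This is regression with the fixed design $D$. Returning the data unchanged gives squared error about $n$, while exhaustive search gives $O(k\log p)$ [26].

We return to Hypothesis H. With $N=Q$ unknowns and $d=3u$ terms per equation, it uses more than $N^{d/2}$ equations. Over $\mathbb F_2$ this would be too many, so the large field matters. We do not know how to derive H from the binary or dense assumptions.

Over $\mathbb F_Q$, the spectral algorithm of Kocurek and Manohar [21] needs about $N(QN/\ell)^{d/2-1}$ equations to run in time $(QN)^{O(\ell)}$, and they give sum-of-squares evidence for this threshold. See [2] for related attacks. For $\ell=Q^\varepsilon$ the threshold is $Q^{3u-1-O(u\varepsilon)}$, which is polynomially larger than $M$ when $\varepsilon$ is small. The usual first check for such a hypothesis, resistance to linear tests, can also be proved unconditionally.

**Proposition 1.** *Let $u\ge2$ and $0<\varepsilon\le1/(12u)$. Let a sample of $\chi_Q$ be uniform with probability $Q^{-\varepsilon}$ and zero otherwise. With probability $1-O(Q^{-1/4})$ over $G$, for every nonzero $\lambda\in\mathbb F_Q^M$, the law of $\lambda^*(Gs+\eta)$ given $G$ is within $\exp(-Q^\varepsilon)$ of uniform in total variation.*

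## 4. Proofs.

Fix $u,\varepsilon$ as in H and put $\gamma=\varepsilon/20$. Constants may depend on $u$ and $\varepsilon$.

### 4.1. Supporting lemmas.

The first lemma splits a coordinate vector into $2q$ shares with a common mask $y$.

**Lemma 4.1.** *Let $L,B\ge2$ be integers, let $r=\lceil\log L/\log B\rceil+3$, and let $q$ be the least power of two exceeding $rB^2$. There are maps*
$$\Phi:\mathbb Z^r\to\tfrac1{2q}\mathbb Z^L,\qquad o_{\tau,\iota}:[L]\times\mathbb Z^r\to\{-q,\dots,q\}^r\quad(0\le\tau<q,\ \iota=\pm1),$$
*computable in time polynomial in $L$, $q$ and the input length, such that:*

*(a) $\sum_{\tau,\iota}\iota\,\Phi\big(y+o_{\tau,\iota}(a,y)\big)=e_a$ for all $a\in[L]$ and $y\in\mathbb Z^r$;*

*(b) coordinate $\ell$ of $o_{\tau,\iota}(a,y)$ depends on $y$ only through $y_1,\dots,y_{\ell-1}$;*

*(c) $\|\Phi(y)\|_\infty\le|y_r|$, and negating $y_r$ negates $\Phi(y)$.*

The second lemma is one round of the construction. Its output list has the same form as its input list, which allows iteration.

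**Lemma 4.2.** *Assume H, and put $C_0=4u(\gamma^{-1}+4)$. Let $Q$ be a large prime, and let $K,L$ be positive integers with*
$$K\le Q^{2u+\gamma},\qquad Q\le L\le2^{Q^\gamma}.$$
*Put $K'=2Q^{2u}$. There are an integer $L'\in[L^2,L^{C_0}]$, a random $L\times L'$ matrix $E^\circ$, and a randomized map from $h\in[L]^K$ to an $L\times L'$ matrix $E$ and a list $h'\in[L']^{K'}$, such that for every $h$:*

*(a) $E\,e(h')=e(h)$ with probability at least $1-Q^{-\gamma}$;*

*(b) $E$ and $E^\circ$ are $(2^{Q^{2\gamma}},Q^{-\gamma})$-indistinguishable;*

*(c) both matrices have dyadic entries with denominator at most $Q$, and have $\|\cdot\|_{1,1}$ norm at most $L'$.*

The last two lemmas are standard.

**Lemma 4.3.** *Let $n'$ be the least power of two with $n'\ge n$. From any $F\in\mathbb R^{n\times L}$ with dyadic entries, one can compute in polynomial time an equal-norm tight frame with $nn'L$ columns that contains a positive multiple of every nonzero column of $F$.*

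**Lemma 4.4.** *Consider the experiments of Theorems 3.3–3.5 without the frame, revealing the vectors $a_i$ themselves in Theorem 3.4. Put $t=n-m-n^{2/3}$ in the first two experiments and $t=n-n^{2/3}$ in the third. For large $n$, every randomized procedure, of any complexity, satisfies*
$$\mathbb P(\|\hat x-x\|_2^2\le t+1)\le3n^{-1/3}.$$

### 4.2. Proof of main theorems.

#### 4.2.1. A proof of Theorem 3.2.

*Proof.* **The initial representation.** Let the columns of $E_0$ be the zero vector and all $\pm2^je_i$ with $i\in[n]$ and $-n\le j<\log n$. Their number $L_0$ lies in $[n^2,5n^2]$, and $\|E_0\|_{1,1}\le L_0$. Put $K_0=2n^2$. Binary expansion, padded with the zero column, gives $h^{(0)}\in[L_0]^{K_0}$ with $x=E_0e(h^{(0)})$.

**The parameters.** Put $c=\gamma/(4u)$. Let $P_1$ be the largest prime with $2P_1^{2u}\le k$. By Bertrand's postulate, $P_1\ge k^{1/(3u)}$ for large $k$. Choose primes
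$$P_{j+1}\in[P_j^{1+c},\,2P_j^{1+c}],$$
stopping at the first index $N$ with $P_N\ge n$. For large $k$,
$$2P_{j+1}^{2u}\le2^{2u+1}P_j^{2u+\gamma/2}\le P_j^{2u+\gamma},\qquad n\le P_N\le n^2, \tag{5}$$
and
$$\sum_jP_j^{-\gamma}\le2P_1^{-\gamma}\le k^{-c}. \tag{6}$$
Since $P_{N-1}<n$, we have $(1+c)^{N-2}\le3u\log n/\log k$. Hence, for a suitable constant $C_1$,
$$\Lambda:=\log(2n^2)+C_0^N\log L_0\le C_1\log n\left(\frac{\log n}{\log k}\right)^{C_1}.$$
The right side is at most $C_1(\log n)^{C_1+1}$. We can therefore choose $C_2$ so that $k\ge(\log n)^{C_2}$ implies $\Lambda^2\le k^c$. In particular $\Lambda\le P_1^\gamma$.

**The rounds.** For $\nu=1,\dots,N$, put $Q_\nu=P_{N+1-\nu}$. Apply Lemma 4.2 with this prime and fresh randomness to $h^{(\nu-1)}\in[L_{\nu-1}]^{K_{\nu-1}}$. We obtain a matrix $E_\nu$ and a list $h^{(\nu)}\in[L_\nu]^{K_\nu}$, where $K_\nu=2Q_\nu^{2u}$.

The hypotheses of the lemma hold in every round. The bound $K_{\nu-1}\le Q_\nu^{2u+\gamma}$ follows from $K_0\le n^4\le Q_1^{2u}$ when $\nu=1$, and from (5) when $\nu>1$. By induction,
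$$Q_\nu\le n^2\le L_{\nu-1},\qquad\log L_{\nu-1}\le C_0^{\nu-1}\log L_0\le\Lambda\le Q_\nu^\gamma .$$

Let $F=E_0E_1\cdots E_N$, and let $D^x$ be the frame obtained from $F$ by Lemma 4.3. Define $D^\circ$ in the same way from $E_0E_1^\circ\cdots E_N^\circ$, with independent factors. Its law does not depend on $x$. Both frames have $p=nn'L_N$ columns, and $\log p\le\Lambda$. This proves (4).

Because $L_\nu\ge L_{\nu-1}^2$, Lemma 4.2(c) gives
$$\|F\|_{1,1}\le L_0L_1\cdots L_N\le L_N^2.$$
Similarly, the entries of $F$ have denominators at most $2^nL_N^2$. The same bounds hold for the product defining $D^\circ$. Thus both frames can be presented in one fixed format, with $O(n+\log p)$ bits per entry.

**Proof of (i).** By Lemma 4.2(a) and (6), with probability at least $1-k^{-c}$ we have $x=Fe(h^{(N)})$. Then $x$ is a sum of $K_N\le k$ columns of $F$. Dropping the zero columns and rescaling the others gives $x=D^xf$, with $\|f\|_0\le k$ and
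$$\|f\|_1\le k\sqrt{p/n}\,L_N^2\le p^3.$$

**Proof of (ii).** Let $H_\nu$ be the frame built from $E_0E_1\cdots E_\nu E^\circ_{\nu+1}\cdots E^\circ_N$, where the matrices $E_j^\circ$ are independent of everything else. Then $H_N=D^x$ and $H_0=D^\circ$.

To compare $H_\nu$ with $H_{\nu-1}$, condition on $E_1,\dots,E_{\nu-1}$, on $h^{(\nu-1)}$, and on $E^\circ_{\nu+1},\dots,E^\circ_N$. The remaining factor is either the output of Lemma 4.2 for a fixed list, or $E_\nu^\circ$. The frame is computed from this factor by a circuit of size $p^{O(1)}$. Moreover,
$$2^{k^{2c}}+p^{O(1)}\le2^{P_1^{2\gamma}}\le2^{Q_\nu^{2\gamma}},$$
since $k^{2c}=k^{\gamma/(2u)}$ and $P_1^{2\gamma}\ge k^{2\gamma/(3u)}$. By Lemma 4.2(b), $H_\nu$ and $H_{\nu-1}$ are $(2^{k^{2c}},Q_\nu^{-\gamma})$-indistinguishable. Summing over $\nu$ and using (6) proves (ii). $\square$

#### 4.2.2. Proofs of Theorems 3.3, 3.4 and 3.5.

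*Proof.* Put $T=\lfloor2^{k^c}\rfloor\ge p$, and let $t$ be as in Lemma 4.4. Fix $x$, the noise and the random bits of the algorithm. In Theorem 3.4 also fix the $a_i$, and write $\hat x=D\hat f$. We simulate the experiment by a circuit of size $T^{O(1)}$ whose only input is $D$.

In Theorem 3.5, the digits of $x+w$ are constants, so nothing has to be computed.

In Theorem 3.3, each $\langle a_i,x\rangle$ lies in $2^{-T-n}\mathbb Z$. Rounding $w_i$ down to this grid does not change the digits that the algorithm receives. If $|w_i|>2^{T+1}$, the clipped answer is constant. So each answer can be computed exactly from $a_i$ in size $T^{O(1)}$.

In Theorem 3.4, the responses are constants. If all $\|a_i\|_2\le n$, the circuit can compute each entry of $D^*a_i$ to within $2^{-3T}$. This gives the correct input digits unless some entry is within $2^{-3T}$ of $2^{-T}\mathbb Z$. For any equal-norm tight frame independent of the $a_i$, each entry has law $\mathcal N(0,n/p)$, so it is this close with probability $O(2^{-2T})$. There are $mp\le T^2$ entries. Averaged over the $a_i$, the simulation therefore fails with probability $O(2^{-n})$, both for $D^x$ and for $D^\circ$.

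In all three cases, the circuit then computes the error accurately enough to accept if $\|\hat x-x\|_2^2\le t$ and to reject if $\|\hat x-x\|_2^2>t+1$. Its size is $T^{O(1)}\le2^{k^{2c}}$.

By Theorem 3.2(ii), replacing $D^x$ with $D^\circ$ changes the acceptance probability by at most $k^{-c}$. Now average over the fixed quantities. The frame $D^\circ$ is independent of all of them, so it can be regarded as internal randomness of the estimator. Lemma 4.4 applies, and in the original experiment
$$\mathbb P(\|\hat x-x\|_2^2\le t)\le k^{-c}+3n^{-1/3}+O(2^{-n})\le2k^{-c}.$$
The last step uses $k\le n$ and $c<1/4$. $\square$

#### 4.2.3. A proof of Proposition 1.

*Proof.* Put $d=3u$, and fix $\lambda$ with $j$ nonzero entries. Let $V$ be the union of the supports of the corresponding rows of $G$. Since $|V|\le dj$, any given value of $V$ has probability at most $(dj/Q)^{dj}$. Given the supports, the coordinates of $\lambda^*G$ in $V$ are independent, and each vanishes with probability at most $1/(Q-1)$. Hence
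$$\mathbb P(\lambda^*G=0)\le(dj/Q)^{dj}\sum_{\ell}\binom Q\ell(Q-1)^{-\ell}\le4(dj/Q)^{dj}.$$
There are at most $(MQ)^j$ such vectors $\lambda$. For $j\le Q^{1/(6u)}$,
$$MQ(dj/Q)^d\le d^dQ^{\varepsilon-1/2}=O(Q^{-1/4}).$$
Summing a geometric series, with probability $1-O(Q^{-1/4})$ every nonzero $\lambda$ with $\lambda^*G=0$ has more than $Q^{1/(6u)}$ nonzero entries.

Fix such a $G$. If $\lambda^*G\ne0$, then $\lambda^*(Gs+\eta)$ is uniform. If $\lambda^*G=0$, it is uniform provided that at least one noise entry on the support of $\lambda$ was drawn uniformly. This fails with probability at most $\exp(-Q^{1/(6u)-\varepsilon})\le\exp(-Q^\varepsilon)$. $\square$

### 4.3. Proof of lemmas.

#### 4.3.1. A proof of Lemma 4.1.

*Proof.* Using base-$B$ expansions, choose distinct $\xi_1,\dots,\xi_L\in\{0,\dots,B-1\}^{r-3}$. Define vectors in $\mathbb Z^{r-1}$ by
$$v_a=(\|\xi_a\|_2^2,\,-2\xi_a,\,1),\qquad v'_b=(1,\,\xi_b,\,\|\xi_b\|_2^2).$$
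Then $\langle v_a,v'_b\rangle=\|\xi_a-\xi_b\|_2^2$. This is zero if $a=b$ and lies in $\{1,\dots,q-1\}$ otherwise.

Let $\psi:\mathbb Z\to\{\pm1\}$ have period $q$, with value $1$ on $[0,q/2)$ and $-1$ on $[q/2,q)$. For $z\in\mathbb Z^{r-1}$, define $\Psi(z)\in\{\pm1\}^L$ by $\Psi_b(z)=\psi(\langle z,v'_b\rangle)$. We claim that
$$\sum_{\tau=0}^{q-1}\Psi(z+\tau v_a)=q\,\Psi_a(z)\,e_a. \tag{7}$$
Coordinate $a$ of every summand equals $\Psi_a(z)$. Now let $b\ne a$. Since $q$ is a power of two, there is $\tau_0$ with $\tau_0\langle v_a,v'_b\rangle\equiv q/2\pmod q$. The substitution $\tau\mapsto\tau+\tau_0$ modulo $q$ permutes the summands and negates their $b$th coordinates. So coordinate $b$ of the sum is zero, which proves (7).

Write $y=(z,y_r)$ and set
$$\Phi(y)=\frac{y_r}{2q}\Psi(z),\qquad o_{\tau,\iota}(a,y)=\big(\tau v_a\bmod q,\ \iota\Psi_a(z)\big).$$
Properties (b) and (c) are immediate. By periodicity and (7), the sum in (a) equals
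$$\frac1{2q}\sum_\tau\sum_{\iota=\pm1}\iota\big(y_r+\iota\Psi_a(z)\big)\Psi(z+\tau v_a)=\frac{\Psi_a(z)}q\sum_\tau\Psi(z+\tau v_a)=e_a.\qquad\square$$

#### 4.3.2. A proof of Lemma 4.2.

*Proof.* **The parameters.** Apply Lemma 4.1 with $B=\lceil Q^\gamma\rceil$. Since $\log L\le Q^\gamma$, we have $r=o(Q^\gamma)$. Thus, for large $Q$,
$$r\le Q^\gamma,\qquad2q\le Q^{3\gamma},\qquad L\le Q^{r-3},\qquad r\log Q\le(\gamma^{-1}+4)\log L. \tag{8}$$
The last inequality uses $Q\le L$. Put
$$W=Q^{1-20\gamma},\qquad\Delta=\lceil Q^{1-10\gamma}\rceil.$$
For $a\in\mathbb F_Q$, define $\operatorname{rd}(a)=\lfloor\bar a/\Delta\rfloor$. We apply this map to vectors coordinatewise.

**Grouping the equations.** Draw $G$ as in H. Write each row as the sum of its *head*, which keeps the first $u$ nonzero entries, and its *tail*, which keeps the other $2u$. There are at most $Q^{2u}$ possible heads, counting both positions and values.

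Sort the rows by head. Split each class into groups of $2q$ rows, discarding fewer than $2q$ rows per class. By (8), the number of groups is at least
$$\frac M{2q}-Q^{2u}\ge Q^{2u+17\gamma}-1-Q^{2u}\ge K.$$
Keep the first $K$ groups. Index their rows by triples $i=(j,\tau,\iota)$, with $j\in[K]$, $0\le\tau<q$ and $\iota=\pm1$. Row $i$ then equals $\alpha_j+\beta_i$, where $\alpha_j\ne0$ is the common head of group $j$ and $\beta_i$ is the tail. This indexing is computed from $G$ alone, in polynomial time.

**The matrix.** Draw a uniform $S\in\mathbb F_Q^{Q\times r}$ and independent noise vectors $\eta_i\sim\chi_Q^r$. For $i=(j,\tau,\iota)$, put
$$y^{(j)}=\operatorname{rd}(\alpha_jS),\qquad o_i=o_{\tau,\iota}(h_j,y^{(j)}),$$
$$t_i=(\alpha_j+\beta_i)S+\eta_i+\Delta o_i\in\mathbb F_Q^r. \tag{9}$$
Let $t$ be the array with rows $t_i$. The matrix $E$ has two kinds of columns, listed in a fixed order.

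- For each $J\subset[Q]$ with $|J|=2u$ and each $X\in\mathbb F_Q^{J\times r}$, there is a *main column*
$$E_{J,X}=\sum_{i=(j,\tau,\iota):\ \operatorname{supp}\beta_i=J}\iota\,\Phi\big(\operatorname{rd}(t_i-\beta_iX)\big),$$
where $\beta_i$ is restricted to $J$.
- For each $y\in\{-Q,\dots,Q\}^r$, there is a *correction column* $\Phi(y)$. By Lemma 4.1(c), this family contains zero and is closed under negation.

Thus $E$ is a function of $(G,t)$ only. Let $E^\circ$ be the same function of $G$ and an independent uniform array.

The number of columns is $L'=\binom Q{2u}Q^{2ur}+(2Q+1)^r$. By (8),
$$L^{2u}Q^{6u}\le Q^{2ur}\le L'\le Q^{4ur}\le L^{C_0}.$$
Every entry of $E$ or $E^\circ$ is a multiple of $1/(2q)$ and has absolute value at most $MQ\le Q^{2u+2}$. So every column has $\ell_1$ norm at most $LQ^{2u+2}\le L'$. This proves (c) and the bounds on $L'$.

**Proof of (a).** For each $J$, select the main column with $X=S_J$, the submatrix of $S$ with rows in $J$. There are at most $Q^{2u}$ selected columns. By (9), their sum is
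$$\sum_{i=(j,\tau,\iota)}\iota\,\Phi(z_i),\qquad z_i=\operatorname{rd}(\alpha_jS+\eta_i+\Delta o_i). \tag{10}$$
On the other hand, Lemma 4.1(a) gives
$$\sum_{i=(j,\tau,\iota)}\iota\,\Phi(y^{(j)}+o_i)=e(h). \tag{11}$$
Call $i$ *bad* if $z_i\ne y^{(j)}+o_i$.

Fix $G$, a row $i$ and a coordinate. Let $a$, $\eta$ and $o$ denote that coordinate of $\alpha_jS$, $\eta_i$ and $o_i$. Since $\alpha_j\neq0$, the element $a$ is uniform in $\mathbb F_Q$. Suppose that
$$|\eta|\le W,\qquad\operatorname{dist}(\bar a,\Delta\mathbb Z)>W,\qquad(q+1)\Delta\le\bar a<Q-(q+1)\Delta. \tag{12}$$
Represent $\eta$ by an integer in $[-W,W]$. As $|o|\le q$ and $W\le\Delta$, the integer $\bar a+\eta+\Delta o$ lies in $[0,Q)$. Also, adding $\eta$ to $\bar a$ crosses no multiple of $\Delta$. Therefore
$$\operatorname{rd}(a+\eta+\Delta o)=\operatorname{rd}(a)+o.$$
By (3) and (8), the conditions (12) fail with probability at most
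$$Q^{-20\gamma}+\frac{(2W+1)(Q/\Delta+2)}Q+\frac{2(q+1)\Delta}Q\le Q^{-20\gamma}+9Q^{-10\gamma}+4Q^{-7\gamma}\le5Q^{-7\gamma}.$$
The expected number of bad rows is therefore at most
$$2qK\cdot r\cdot5Q^{-7\gamma}\le5Q^{2u-2\gamma}.$$
By Markov's inequality, there are at most $Q^{2u}/2$ bad rows, except with probability at most $10Q^{-2\gamma}\le Q^{-\gamma}$.

When this bound holds, add the two vectors $-\iota\Phi(z_i)$ and $\iota\Phi(y^{(j)}+o_i)$ for each bad row. Both are correction columns, since their arguments have entries bounded by $Q/\Delta+q\le Q$. These additions turn (10) into (11). In total we have used at most $2Q^{2u}$ columns, counted with multiplicity. Let $h'$ list them, padded with the zero column to length $K'$. If there are too many bad rows, let $h'$ be arbitrary. This proves (a).

**Proof of (b).** Fix $h$. For $0\le\ell\le r$, let $t^{[\ell]}$ agree with $t$ in its first $\ell$ columns and have independent uniform entries elsewhere. Then $(G,t^{[r]})$ produces $E$, and $(G,t^{[0]})$ produces $E^\circ$.

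Fix $\ell\ge1$, and let $(G,b)$ be a sample from one of the two distributions in H. Form the groups from $G$ and build an array in three steps.

1. Draw the first $\ell-1$ columns of $S$ and of the noise. By Lemma 4.1(b), these determine the first $\ell-1$ columns of $t$, and also coordinate $\ell$ of every $o_i$.
2. Fill column $\ell$ with the values $b_i+\Delta(o_i)_\ell$, where $b_i$ is the entry of $b$ belonging to row $i$.
3. Fill the later columns uniformly.

If $b=Gs+\eta$, then $s$ plays the role of column $\ell$ of $S$, and the result has the law of $(G,t^{[\ell]})$. If $b$ is uniform, then column $\ell$ is uniform and independent of $G$ and of the other columns. The result then has the law of $(G,t^{[\ell-1]})$.

The randomness in steps 1 and 3 is independent of $(G,b)$ and can be fixed. The array and its matrix are then computed by a circuit of size $L^{O(1)}=2^{O(Q^\gamma)}$. For large $Q$,
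$$2^{Q^{2\gamma}}+2^{O(Q^\gamma)}\le2^{Q^\varepsilon}.$$
By H, the matrices produced by $(G,t^{[\ell]})$ and $(G,t^{[\ell-1]})$ are $(2^{Q^{2\gamma}},Q^{-\varepsilon})$-indistinguishable. Summing over $\ell$ gives total advantage at most $rQ^{-\varepsilon}\le Q^{-\gamma}$. $\square$

#### 4.3.3. A proof of Lemma 4.3.

*Proof.* Replace each zero column of $F$ by $e_1$. Let $P$ be the cyclic shift on $\mathbb R^n$. For $b\in[n']$, let $Z_b$ be the diagonal matrix formed from the first $n$ entries of row $b$ of the Sylvester–Hadamard matrix of order $n'$. Then $Z_1=I$. Since the columns of a Hadamard matrix are orthogonal, $\sum_bZ_bYZ_b$ is $n'$ times the diagonal part of $Y$, for every $n\times n$ matrix $Y$. Hence, for every unit vector $v$,
$$\sum_{a=0}^{n-1}\sum_{b=1}^{n'}(Z_bP^av)(Z_bP^av)^*=n'I.$$
Put $p=nn'L$, and let $F_j$ be the $j$th column of $F$. The vectors $\sqrt{n/p}\,Z_bP^aF_j/\|F_j\|_2$ form the required frame. It is presented by the dyadic vectors $Z_bP^aF_j$. $\square$

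#### 4.3.4. A proof of Lemma 4.4.

*Proof.* Let $y=g$ in the first two experiments and $y=\sqrt n\,g$ in the third. Except with probability at most $2n\exp(-n/2)$, we have $\|x-y\|_2^2\le n4^{-n}$. Condition on such a $y$, and replace $x$ by $y$ in all observations.

In the first two experiments, $\mathbb E\langle a_i,x-y\rangle^2\le\|x-y\|_2^2$. By the chain rule, the relative entropy between the two transcripts is at most $mn4^{-n}/(2\sigma^2)\le n^22^{-n}$. In the third experiment it is at most $n4^{-n}$. By Pinsker's inequality, probabilities change by at most $n2^{-n/2}$. Also, $\|\hat x-x\|_2^2\le t+1$ implies $\|\hat x-y\|_2^2\le t+2$.

In the first two experiments, now condition on the noise, on the randomness of the procedure, and on the Gaussian $a_i$ if present. Reveal the exact values $\langle a_i,y\rangle$ one at a time. Each $a_i$ is determined by what precedes it. So the final conditional law of $y$ is Gaussian, and its covariance is an orthogonal projection of rank at least $n-m$. The output $\hat x$ is determined by the conditioning.

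Among balls of a given radius, a Gaussian measure gives the largest mass to the one centered at its mean [4]. Together with Chebyshev's inequality, this gives
$$\mathbb P(\|\hat x-y\|_2^2\le t+2)\le\mathbb P(\chi^2_{n-m}\le t+2)\le\frac{2n}{(n^{2/3}-2)^2}.$$

In the third experiment, the law of $y$ given $y+w$ is Gaussian with covariance $\frac n{n+1}I$. The same argument gives the bound
$$\mathbb P(\chi_n^2\le t+3)\le\frac{2n}{(n^{2/3}-3)^2}.$$
Adding the exponentially small terms leaves a total of at most $3n^{-1/3}$ for large $n$. $\square$
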